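\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\x}{\mathbf x}
\newcommand{\z}{\mathbf z}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}

\title{Extreme log-determinants of sample covariance matrices with divergent spikes and the largest minor of a sub-Gaussian matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We find the leading order of the maximum of a log-determinant statistic when about as many variables as there are observations are selected, or are given a divergent variance. The underlying $p\times n$ matrix has i.i.d.\ standardized sub-Gaussian entries. If $p/n\to c\in(1,\infty)$, its largest squared $n\times n$ minor is
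$$n!\,\exp\Big\{(1+o_P(1))\sqrt{2\log\tbinom pn\,\log n}\Big\}$$
for every such entry distribution, random signs included. For a diagonal population with $n$ equal spikes $\tau\to\infty$ and bounded remaining eigenvalues, we maximize the centered statistic $\log\det(I+B)$ over the positions of the spikes. The answer is the same exponent with $\log n$ replaced by $\log\min(\tau,n)$, so the effect of the divergence rate stops at $\tau\simeq n$. We also treat $n+o(n)$ selected variables, allow $p=e^{o(n)}$ in the case of minors, and count, to exponential order, the subsets that reach any given fraction of the maximum.
\end{abstract}

\section{Introduction}

Many procedures of multivariate analysis are built from sums of functions of sample eigenvalues. Let $X$ be a $p\times n$ matrix of independent standardized variables, and regard the columns of $\Sigma^{1/2}X$ as $n$ observations from a population with covariance matrix $\Sigma$. With
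$$B=\frac1n\Sigma^{1/2}XX'\Sigma^{1/2},$$
the quantity $\tr f(B)$ is the \emph{linear spectral statistic} (LSS) with test function $f$.

When $p$ is proportional to $n$ and $\|\Sigma\|$ is bounded, an LSS with analytic $f$ has Gaussian fluctuations of order one \citep{J82,BS04}. \citet{Y21} split the spectrum of $\Sigma$ into $k$ divergent eigenvalues and a bounded remainder, allowed $k/n\to\beta\in[0,1]$, and described how the divergence rate enters the fluctuations of $\tr B$ and $\tr B^2$. \citet{L23} treated analytic test functions and a fixed number of divergent spikes. Joint limits for finitely many overlapping sets of variables were obtained by \citet{DP18}.

In these results the variables that carry the spikes are fixed before the data are seen. If an LSS is used to search for them, one needs its maximum over exponentially many sets, which a central limit theorem does not determine. We find this maximum for $f(x)=\log(1+x)$ at the endpoint $\beta=1$ of Yin's model, for sub-Gaussian entries, diagonal populations with equal spikes, and $p/n\to c\in(1,\infty)$. The endpoint is exceptional. If $\beta\ne1$, or if the spikes stay bounded, the centered maximum is at most of order $\sqrt n$. If $k=n$ and the spikes have size $\tau\to\infty$, it is of order $\sqrt{n\log\min(\tau,n)}$, with a constant that does not depend on the entry distribution.

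Infinite spikes lead to a classical optimization problem, that of finding the largest $n\times n$ minor of a $p\times n$ matrix. This is the problem of the largest simplex with one vertex at the origin, and of the saturated $D$-optimal design. Its worst-case complexity is studied in \citet{DEFM15} and \citet{N15}. For a random matrix, the logarithm of one squared minor is asymptotically normal with variance $2\log n$ \citep{NV14,BPZ15}. Laws of large numbers for extreme \emph{eigenvalues} of principal submatrices are given by \citet{D26}. For Gaussian entries, an upper bound on the largest minor follows from the classical formula for the moments of a Wishart determinant. The corresponding moments for Haar frames are used by \citet{Z26} in a minimax problem for Gram determinants. We know of no earlier matching lower bound, even in the Gaussian case.

As an example of our result, a $2n\times n$ matrix of independent random signs satisfies
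$$\max_{|S|=n}|\det X_S|=\sqrt{n!}\,\exp\Big\{(1+o_P(1))\sqrt{(\log2)\,n\log n}\Big\},$$
where $X_S$ consists of the rows indexed by $S$. Extrapolating the log-normal law to $\binom{2n}n$ independent minors would overestimate the exponent by a factor $\sqrt2$.

We write a determinant as a product of squared distances. This is Girko's method of perpendiculars, also used in the two papers on the log-normal law cited above. The main new step is the lower bound. We start with exponentially many incomplete sets of rows, append the same new rows to all of them, and after each row keep only the sets for which the new distance is unusually large. This works because the orthogonal complements of all the competing sets are simultaneously almost orthogonal to each other. In a single round, we combine a second moment estimate with concentration, in the manner of \citet{F90}.

Section~\ref{sec:main} states the assumptions and the theorems. They are proved in Sections~\ref{sec:p1} and~\ref{sec:p2}, using lemmas that are collected and proved in Section~\ref{sec:lem}.

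We write $m_{(r)}=m(m-1)\cdots(m-r+1)$, and $e_r(A)$ for the $r$-th elementary symmetric function of the eigenvalues of $A$. The Hadamard product is denoted by $\circ$, so that $\tr(A\circ A)=\sum_iA_{ii}^2$. The rows of $X$ are $\x_1',\dots,\x_p'$. All projections are orthogonal. The letters $C$ and $\kappa$ stand for positive constants that may change from line to line, and $a_n\simeq b_n$ means $\kappa b_n\le a_n\le Cb_n$. We abbreviate ``with probability tending to one'' to w.h.p.

\section{Model assumptions and main theorems}\label{sec:main}

Throughout, $S$ ranges over the $k$-element subsets of $\{1,\dots,p\}$, and
$$h=\log\binom pk,\qquad w=\max(k,n),\qquad v=\min(k,n).$$
We work under the following assumptions.

\begin{description}
\item[Assumption A:] As $n\to\infty$, we have $k/n\to1$, $\liminf p/n>1$ and $\log p=o(n)$.
\item[Assumption B:] The entries of $X$ are i.i.d.\ copies of a real variable $x$, whose law does not depend on $n$, with $\E x=0$, $\E x^2=1$ and $\E e^{sx}\le e^{Ks^2}$ for a constant $K$ and all real $s$.
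\item[Assumption C:] We have $p/n\to c\in(1,\infty)$. The matrix $\Sigma_S$ is diagonal, with $i$-th entry $\tau$ for $i\in S$ and $\sigma_i$ for $i\notin S$. Here $\tau=\tau_n\to\infty$, and the $\sigma_i\ge0$ are deterministic and uniformly bounded.
\end{description}

The law of $x$ may be discrete or skewed, and $\tau$ may diverge at any rate.

Let $\vol^2(X_S)$ be $\det(X_SX_S')$ if $k\le n$ and $\det(X_S'X_S)$ if $k\ge n$. Its expectation is $w_{(v)}$. The first theorem describes the large values of this volume.

\begin{theorem}\label{thm:minor}
Suppose that Assumptions A and B hold, and put
$$Y_S=\log\frac{\vol^2(X_S)}{w_{(v)}},\qquad L=\log\frac n{|k-n|+\sqrt h}.$$
Then
\begin{equation}\label{max}
\frac{\max_SY_S}{2\sqrt{hL}}\xrightarrow{P}1,
\end{equation}
and for every fixed $\theta\in(0,1)$,
\begin{equation}\label{count}
\frac1h\log\#\big\{S:\ Y_S\ge2\theta\sqrt{hL}\big\}\xrightarrow{P}1-\theta^2.
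\end{equation}
\end{theorem}

Relations \eqref{max} and \eqref{count} are those satisfied by $\binom pk$ independent $N(0,2L)$ variables, that is, by the random energy model of \citet{D81}. The minors obey them although they are all functions of only $pn$ entries. When $k=n$ and $p\simeq n$, the effective variance $2L\sim\log n$ is half the asymptotic variance in the log-normal law. For $k\ge n$, the ratio of $\vol^2(X_S)$ to its mean is unchanged if every $\x_i$ is replaced by $A\x_i$ with $A$ invertible. The theorem therefore also applies to the points $A\x_i$, whatever the norm of their covariance matrix.

We next turn to finite divergent spikes. Let $B_S=n^{-1}\Sigma_S^{1/2}XX'\Sigma_S^{1/2}$ and
$$T_S=\log\det(I+B_S)-\log\E\det(I+B_S).$$

\begin{theorem}\label{thm:spike}
Suppose that Assumptions A--C hold. Then \eqref{max} and \eqref{count} hold with $Y_S$ replaced by $T_S$ and with
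$$L=-\log\big(|1-k/n|+\tau^{-1/2}+n^{-1/2}\big).$$
\end{theorem}

To see the role of the divergence rate, take $k=n$ and put $H=c\log c-(c-1)\log(c-1)$, so that $h\sim Hn$.
\begin{description}
\item[Case 1.] If $\tau=O(1)$, then $\max_ST_S=O_P(\sqrt n)$.
\item[Case 2.] If $\tau\to\infty$ and $\tau\le n$, then $\max_ST_S=(1+o_P(1))\sqrt{2Hn\log\tau}$.
\item[Case 3.] If $\tau\ge n$, then $\max_ST_S=(1+o_P(1))\sqrt{2Hn\log n}$.
\end{description}
Thus spikes of size $p^\alpha$ produce a transition at $\alpha=1$. Case 1 lies outside Assumption C. It is proved at the end of Section~\ref{sec:p2}, together with the bound $\max_ST_S\le C\sqrt n$, valid w.h.p.\ for every $\tau$ when $k/n\to\beta\ne1$.

Both theorems follow from a statement about the normalized coefficients of the characteristic polynomial,
$$E_r(S)=\frac{e_r(X_SX_S')}{\binom kr n_{(r)}},\qquad0\le r\le v.$$

\begin{theorem}\label{thm:mix}
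Suppose that Assumptions A and B hold, and let $\sqrt h\le\Delta=o(n)$. For each $S$, let $\mu_S$ be a deterministic probability distribution on $\{0,\dots,v\}$. Assume that, for a constant $C_0$ independent of $n$ and $S$,
\begin{align}
\mu_S\{r:\ w-r\le C_0\Delta\}&\ge1/2,\label{mu1}\\
\mu_S\{r:\ w-r+\sqrt h<\Delta/C_0\}&\le C_0e^{-\Delta/C_0}.\label{mu2}
\end{align}
Put $M_S=\sum_r\mu_S(r)E_r(S)$. Then \eqref{max} and \eqref{count} hold with $Y_S=\log M_S$ and $L=\log(n/\Delta)$.
\end{theorem}

The proofs use the sub-Gaussian tails in an essential way. We do not know whether a finite fourth moment suffices when $p\simeq n$.

\section{Proof of Theorem \ref{thm:mix}}\label{sec:p1}

We first record three facts about Gram determinants and deduce the upper bound from a moment estimate. We then construct many large Gram determinants with slightly fewer than $n$ rows, and complete them to sets of size $k$. All estimates are for large $n$.

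\subsection{Some primary definitions and estimates}

By Assumption A, $h\simeq n\log(2p/n)$. Hence
$$\kappa n\le h=o(n^2),\qquad L\to\infty,\qquad L\le\log n.$$
Changing $p$ or $k$ by one changes $h$ by $O(h/n)$, so changing them by $o(n)$ changes $h$ by $o(h)$. Since $n\sqrt h/h\to\infty$, a union of $e^{O(h)}$ events, each of probability at most $e^{-\kappa n\sqrt h}$, has probability $o(1)$.

Let $d\in\{n,k\}$, and let $\z_1,\z_2,\ldots\in\R^d$ be independent vectors whose coordinates are i.i.d.\ copies of $x$. For $r\le d$, set
$$D(\z_1,\dots,\z_r)=\det(\z_i'\z_l)_{i,l\le r}\big/d_{(r)},$$
with value $1$ if $r=0$. Let $P_j$ be a projection of rank $j$ that annihilates $\z_1,\dots,\z_{d-j}$ and is a measurable function of them. It is unique when these vectors are linearly independent. The formula ``base times height'' gives
\begin{equation}\label{prod}
D(\z_1,\dots,\z_r)=D(\z_1,\dots,\z_{r'})\prod_{j=d-r+1}^{d-r'}\zeta_j,\qquad
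\zeta_j=\frac1j\,\z_{d-j+1}'P_j\z_{d-j+1},
\end{equation}
for $r'\le r$. The identity remains true for dependent vectors, since both sides then vanish. Write $\E_j$ for expectation given $\z_1,\dots,\z_{d-j}$. Then $\E_j\zeta_j=1$ and $\E_j(\zeta_j-1)^2\le C/j$.

\paragraph{Fact 1.} \emph{For all $q\ge1$,}
\begin{equation}\label{crude}
\log\E_j\zeta_j^q\le Cq\log(1+q/j)\le Cq^2/j.
\end{equation}

For $q\le\kappa j$, use $\zeta^q\le e^{q(\zeta-1)}$ and Lemma~\ref{lem:hw}. For $q>\kappa j$, the tail bound in that lemma gives $(\E_j\zeta_j^q)^{1/q}\le1+C\sqrt{q/j}+Cq/j\le(1+q/j)^{C}$.

\paragraph{Fact 2.} \emph{Given $\z_1,\dots,\z_{r'}$, the product of the $\zeta_j$ in \eqref{prod} is at least $e^{-\sqrt n}$ with probability at least a constant $\kappa_0>0$. This probability tends to one if $d-r\to\infty$.}

By Lemma~\ref{lem:hw} and the Paley--Zygmund inequality, the conditional probability that $\zeta_j<1/2$ is at most $\pi_j=\min(1-\kappa,2e^{-\kappa j})$. So all the factors are at least $1/2$ with probability at least $\prod_{j>d-r}(1-\pi_j)$. On that event,
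$$\sum_j\log\zeta_j\ge\sum_j(\zeta_j-1)-\sum_j(\zeta_j-1)^2 .$$
The first sum on the right is a martingale, so the right side has conditional $L^1$ norm $O(\log n)$. Markov's inequality proves the claim.

\paragraph{Fact 3.} \emph{Fix $\eps\in(0,1)$, and let $\eta=\eps^4/4$ and $j_*=\lfloor\eta d/2\rfloor$. There is an event $G$, determined by $\z_1,\dots,\z_{d-j_*}$, with $\PP(G^c)\le e^{-\kappa_\eps n\sqrt h}$, on which}
\begin{equation}\label{flat}
\tr(P\circ P)\le2\eps j
\end{equation}
\emph{for every projection $P$ of rank $j\ge\sqrt h$ that annihilates these vectors.}

Let $Q$ be the projection onto $\{\z_1,\dots,\z_{d-j_*}\}^\perp$, and put $r_0=\lceil\eps\sqrt h\rceil$. Let $G$ be the event that fewer than $r_0$ diagonal entries of $Q$ are at least $\eps$. If $G$ fails, some coordinate projection $\Pi$ of rank $r_0$ has $\tr(Q\Pi)\ge\eps r_0$. Lemma~\ref{lem:avoid}, with $U=\R^d$ and $m=d-j_*$, and a union bound over the at most $2^d$ choices of $\Pi$ give the bound on $\PP(G^c)$. On $G$, the inequalities $P_{ii}\le Q_{ii}$ give $\sum_iP_{ii}^2\le r_0-1+\eps j\le2\eps j$.

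\medskip
For a set $R$ of at most $n$ row indices, write $D_R=D(\x_i:i\in R)$. Since $e_r$ is the sum of the principal minors of order $r$,
\begin{equation}\label{avg}
E_r(S)=\binom kr^{-1}\sum_{R\subset S,\,|R|=r}D_R.
\end{equation}
Also $e_r(X_SX_S')=e_r(X_S'X_S)$ and $\binom krn_{(r)}=\binom nrk_{(r)}$. So $E_r(S)$ is likewise the average of $D$ over the sets of $r$ columns of $X_S$, which are vectors in $\R^k$.

\subsection{The upper bound}

Fix $\theta>0$ and $\eps\in(0,1)$, and put $q=\theta\sqrt{h/L}$. Then $q\to\infty$ and $q/\Delta\to0$. Using rows if $k\le n$ and columns if $k>n$, we write $E_r(S)$ as an average of variables $D=D(\z_1,\dots,\z_r)$ in dimension $d=w$. To each of them attach the event $G$ of Fact 3, or the sure event if $r<w-j_*$. Over all $S$ and $r$ there are at most $2^we^h$ such events, so their intersection $\mathcal G$ holds w.h.p.

Put $u=w-r$. We bound $\E(D^q1_G)$ by integrating the factors $\zeta_j$, $u<j\le w$, one at a time, starting with the smallest $j$.
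\begin{itemize}
\item If $\Delta\le j\le j_*$, then on $G$, Lemma~\ref{lem:laplace} with $t=q/j$ and \eqref{flat} give
$$\log\E_j\zeta_j^q\le\log\E_je^{q(\zeta_j-1)}\le(1+C\eps+o(1))\,q^2/j.$$
Here $C$ does not depend on $\eps$. The sum of $1/j$ over this range is at most $L+O(1)$.
\item By \eqref{crude}, the indices $j>j_*$ contribute at most $C_\eps q^2$ to the logarithm.
\item By \eqref{crude} and the bound $\sum_{j\le q}\log(1+q/j)\le Cq$, the indices $u<j<\Delta$ contribute at most $Cq^2\{1+\log_+(\Delta/(u+q))\}$.
\end{itemize}
Writing $\|\cdot\|_q$ for the $L^q$ norm, we obtain
\begin{equation}\label{norm}
\log\|D1_G\|_q\le(1+C\eps+o(1))\,qL+Cq\log_+\frac\Delta{u+q}.
\end{equation}

If $u+\sqrt h\ge\Delta/C_0$, then $\Delta/(u+q)\le C_0\sqrt h/q=C_0\sqrt L/\theta$, and the last term of \eqref{norm} is $o(qL)$. For the other values of $u$, that term is at most $Cq\log(\Delta/q)=o(\Delta)$, while their total weight is at most $C_0e^{-\Delta/C_0}$ by \eqref{mu2}. Minkowski's inequality therefore gives
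$$\log\|M_S1_{\mathcal G}\|_q\le(1+C\eps+o(1))\,qL$$
uniformly in $S$. Since $q^2L=\theta^2h$, Markov's inequality yields
$$\E\Big[1_{\mathcal G}\,\#\{S:\log M_S\ge2\theta\sqrt{hL}\}\Big]\le\exp\{(1-\theta^2+C\eps\theta^2+o(1))h\}.$$
As $\eps$ is arbitrary, this proves the upper bound in \eqref{count}. Taking $\theta>1$ proves the upper bound in \eqref{max}.

\subsection{The selection procedure}

Fix $0<\theta<\theta_1<1$, and now put
$$q=\theta_1\sqrt{h/L},\qquad j_0=\lfloor n/L^2\rfloor,\qquad j_1=\lceil L\Delta\rceil,\qquad a_j=q^2/j.$$
Since $\Delta=ne^{-L}$, we have $\log(j_0/j_1)\sim L$. Uniformly for $j_1<j\le j_0$, we have $a_j\ge\theta_1^2hL/n\to\infty$ and $a_j/j\le L^{-3}\to0$. Moreover,
\begin{equation}\label{sums}
\sum_{j_1<j\le j_0}a_j\sim\theta_1^2h,\qquad\sum_{j_1<j\le j_0}\frac{2q}j\sim2\theta_1\sqrt{hL}.
\end{equation}
Divide the rows of $X$ into $p-2j_0$ \emph{initial} rows, $j_0$ \emph{common} rows and $j_0$ \emph{reserve} rows. The reserve rows are not used in this subsection.

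\paragraph{The candidates.}
Let $\mathcal C$ be a maximal family of sets of $n-j_0$ initial indices such that $|J\setminus J'|\ge n/L$ for distinct $J,J'\in\mathcal C$. Each member excludes at most
$$\sum_{i\le n/L}\binom ni\binom pi\le(eL)^{n/L}(eLp/n)^{n/L}=e^{o(h)}$$
sets. Hence $|\mathcal C|=e^{(1+o(1))h}$.

Let $F_j$ index the first $j_0-j$ common rows, and let $P_{J,j}$ be the projection onto $\{\x_i:i\in J\cup F_j\}^\perp$. It has rank $j$ exactly when $D_{J\cup F_j}>0$. We claim that there is a deterministic sequence $\eps_n\to0$ such that, w.h.p.,
\begin{equation}\label{reg}
\tr(P_{J,j}\circ P_{J,j})\le2\eps_nj,\qquad\tr(P_{J,j}P_{J',j})\le\eps_nj
\end{equation}
for all $j_1<j\le j_0$ and all distinct $J,J'\in\mathcal C$, whenever the projections involved have rank $j$.

It is enough to prove this with a fixed $\eps$ in place of $\eps_n$. The first inequality follows from Fact 3, applied to the rows in $J$, because $j_0\le j_*$.

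For the second, condition on all rows outside $J\setminus J'$, and suppose that $P_{J',j}$ has rank $j$. Put $m=|J\setminus J'|=|J'\setminus J|$. The orthogonal complement $U$ of the rows in $(J\cap J')\cup F_j$ has dimension $m+j\le(1+1/L)m$. Apply Lemma~\ref{lem:avoid} to $U$, to $\Pi=P_{J',j}$ and to the $m$ rows in $J\setminus J'$. Since $mj\ge n\sqrt h$, the failure probability is at most $8^me^{-\kappa_\eps mj}\le e^{-\kappa_\eps n\sqrt h/2}$. A union bound over $J$, $J'$ and $j$ proves the claim.

\paragraph{The rounds.}
By Fact 2 and Markov's inequality, w.h.p.\ at least half of the sets $J\in\mathcal C$ satisfy $D_J\ge e^{-\sqrt n}$. These are the first survivors. If there are fewer, we stop. For $j=j_0,j_0-1,\dots,j_1+1$, round $j$ consists of three steps, with ties and groupings settled by a fixed rule.
\begin{enumerate}
\item Stop if \eqref{reg} fails at level $j$ for the current survivors. Otherwise split them into as many groups of size $\lceil e^{a_j}\rceil$ as possible, and discard the remainder.
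\item Reveal the next common row $\x$, and give each survivor $J$ the score $\x'P_{J,j}\x/j$. The member of a group with the largest score is its winner.
\item Keep the better half of the winners, rounded up. Let $\gamma_j$ be the smallest score kept, and stop if $\gamma_j<1/2$.
\end{enumerate}
By \eqref{prod}, the score of $J$ equals $D_{J\cup F_{j-1}}/D_{J\cup F_j}$. Hence the survivors have positive Gram determinants as long as the procedure runs.

Round $j$ divides the number of survivors by at most $8e^{a_j}$. By \eqref{sums}, the product of all these factors is $e^{(\theta_1^2+o(1))h}$, which is less than $|\mathcal C|/2$. So every round has at least one group, and at least $e^{(1-\theta_1^2-o(1))h}$ sets survive if the procedure does not stop.

\paragraph{The gain.}
Condition on everything revealed before $\x$. At least half of the winners have score at most $\gamma_j$. Markov's inequality therefore gives, for every $s$,
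\begin{equation}\label{median}
\PP(\gamma_j<s)\le2\max_{\text{groups}}\PP(\text{the winning score is less than }s).
\end{equation}
In particular $\PP(\gamma_j<1/2)\le4e^{-\kappa j}$ by Lemma~\ref{lem:hw}. Together with \eqref{reg}, this shows that w.h.p.\ the procedure does not stop.

For the same reason, $(1-\gamma_j)_+$ is at most twice the average of $(1-\text{winning score})_+$ over the groups. Each score has mean one and variance at most $C/j$. Thus
$$\E(1-\gamma_j)_+\le Cj^{-1/2}=o(q/j).$$

Next, $\sqrt{a_j/j}=q/j$. By \eqref{reg}, \eqref{median} and Lemma~\ref{lem:round}, for each fixed $b<1$,
$$\PP(\gamma_j<1+2bq/j)=o(1).$$
This holds uniformly in $j$ and in the conditioning, because Lemma~\ref{lem:round} applies to arbitrary sequences of projections.

Define $\ell_j=(2q/j-\log\gamma_j)_+$ if round $j$ ends without a stop, and $\ell_j=0$ otherwise. If $\gamma_j\ge1+2bq/j$, then $\ell_j\le(2-2b+o(1))q/j$. In any case $\ell_j\le2q/j+2(1-\gamma_j)_+$. The last two displays give $\E\ell_j=o(q/j)$ uniformly in $j$, and so $\sum_j\ell_j=o_P(\sqrt{hL})$.

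Let $\mathcal W$ consist of the sets $J\cup F_{j_1}$, with $J$ a final survivor. Its members have $n-j_1$ elements. By \eqref{sums} and the bound $\sqrt n=o(\sqrt{hL})$, we have w.h.p.
\begin{equation}\label{selected}
|\mathcal W|\ge e^{(1-\theta_1^2-o(1))h},\qquad\min_{W\in\mathcal W}\log D_W\ge(2\theta_1-o(1))\sqrt{hL}.
\end{equation}

\subsection{Completion of the proof of Theorem \ref{thm:mix}}

The variable $M_S$ averages many Gram determinants, so one large determinant is not enough. We first show that a large $D_W$ stays large when rows are deleted.

Let $W'\subset W$ be fixed sets with $|W|=n-j_1$ and $|W\setminus W'|\le j_1$. By \eqref{prod}, $D_W=D_{W'}Z$, where $Z$ is a product of at most $j_1$ factors $\zeta_j$, all with $j>j_1$. By \eqref{crude}, $\E Z^{\sqrt h}\le e^{Ch}$. There are $e^{O(h)}$ such pairs. Hence, w.h.p.,
\begin{equation}\label{delete}
D_{W'}\ge e^{-C\sqrt h}D_W\quad\text{for all such pairs }(W,W').
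\end{equation}

Condition on the initial and common rows. Suppose that \eqref{selected} holds, and that \eqref{delete} holds for all $W\in\mathcal W$. Since $w-r\ge|k-n|$ for all $r\le v$, condition \eqref{mu1} implies $|k-n|\le C_0\Delta=o(j_1)$. The reserve rows therefore contain a diverging number of disjoint sets $F$ of size $k-n+j_1$.

Fix one such $F$. Choose $W$ uniformly from $\mathcal W$ and put $S=W\cup F$, so that $|S|=k$. Then choose $r$ from $\mu_S$, and a uniform $r$-element subset $R$ of $S$. By \eqref{avg}, $M_S$ is the average of $D_R$ over the last two choices. Call $(W,R)$ \emph{good} if
$$|W\setminus R|\le j_1\quad\text{and}\quad D_R\ge e^{-\sqrt n}D_{R\cap W}.$$
Since $|W\setminus R|\le w-r$, the pairs that satisfy the first condition have weight at least $1/2$ by \eqref{mu1}. For each pair, the second condition has probability at least $\kappa_0$ with respect to the rows in $F$, by Fact 2.

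The total weight of the good pairs thus lies in $[0,1]$ and has mean at least $\kappa_0/2$. It is therefore at least $\kappa_0/4$ with probability at least $\kappa_0/4$. These events are conditionally independent for disjoint sets $F$, so w.h.p.\ one of them occurs. For that $F$, a fraction at least $\kappa_0/8$ of the sets $W\in\mathcal W$ have good subsets $R$ of total weight at least $\kappa_0/8$. For each such $W$, \eqref{selected} and \eqref{delete} give
$$\log M_{W\cup F}\ge\log D_W-C\sqrt h-\sqrt n+\log(\kappa_0/8)\ge2\theta\sqrt{hL}.$$

So w.h.p.\ at least $e^{(1-\theta_1^2-o(1))h}$ sets $S$ reach the level $2\theta\sqrt{hL}$. Letting $\theta_1\downarrow\theta$ gives the lower bound in \eqref{count}. Letting $\theta\uparrow1$ then gives the lower bound in \eqref{max}. \qed

\section{Proofs of Theorems \ref{thm:minor} and \ref{thm:spike}}\label{sec:p2}

Theorem~\ref{thm:minor} is the case of Theorem~\ref{thm:mix} in which $\mu_S$ is the point mass at $v$ and $\Delta=|k-n|+\sqrt h$. For Theorem~\ref{thm:spike}, we average out the rows with bounded variance and then identify $\mu_S$. Here $h\simeq n$. Write
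$$V_S=\det(I+B_S)=\det\Big(I_n+\frac\tau n\sum_{i\in S}\x_i\x_i'+\frac1n\sum_{i\notin S}\sigma_i\x_i\x_i'\Big).$$

\subsection{The contribution of the bounded eigenvalues}\label{sec:bounded}

For $i\notin S$ we have $V_S=V^0(1+\x_i'A^0\x_i)$, where $V^0>0$ and $A^0$ do not depend on $\x_i$, and $0\preceq A^0\preceq\sigma_iI/n$. Given $X_S$, reveal the other rows one at a time. The ratio of two successive conditional expectations of $V_S$ is
$$\varrho=\frac{1+\x_i'A\x_i}{1+\tr A},$$
where $A$ is the conditional average of $A^0$ with weight $V^0$. Thus $A$ is determined by the rows already revealed, and $0\preceq A\preceq CI/n$.

Since $|\log\varrho|\le|\x_i'A\x_i-\tr A|$ and $\tr A^2\le C/n$, Lemma~\ref{lem:hw} bounds the conditional expectations of $\varrho^{\sqrt n}$ and $\varrho^{-\sqrt n}$ by a constant. Therefore
$$\E\big(V_S/\E[V_S\mid X_S]\big)^{\pm\sqrt n}\le C^p.$$
Markov's inequality and a union bound show that, w.h.p.,
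\begin{equation}\label{bounded}
\max_S\big|\log V_S-\log\E[V_S\mid X_S]\big|\le C\sqrt n.
\end{equation}

\subsection{The contribution of the spikes}

Expanding in principal minors gives
$$V_S=\sum_{R\subset\{1,\dots,p\}}n^{-|R|}\,\tau^{|R\cap S|}\Big(\prod_{i\in R\setminus S}\sigma_i\Big)\det(X_RX_R').$$
Suppose that $|R\cap S|=r\le n$ and $|R\setminus S|=l$. By \eqref{prod}, the conditional mean of the last determinant given $X_S$ is $(n-r)_{(l)}\det(X_{R\cap S}X_{R\cap S}')$. It follows that $\E[V_S\mid X_S]/\E V_S=M_S$, with
$$\mu_S(r)\propto\binom krn_{(r)}\Big(\frac\tau n\Big)^rg(n-r),\qquad g(m)=\sum_{l\ge0}s_l\,m_{(l)}\,n^{-l}.$$
Here $s_l$ is the $l$-th elementary symmetric function of $(\sigma_i)_{i\notin S}$. From $m_{(l)}-(m-1)_{(l)}=l(m-1)_{(l-1)}$ and $ls_l\le s_1s_{l-1}$, we get
$$1\le g(m)/g(m-1)\le1+s_1/n\le C.$$
Consequently, for $1\le r\le v$,
\begin{equation}\label{ratio}
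\frac{rn}{\tau(w-r+1)^2}\le\frac{\mu_S(r-1)}{\mu_S(r)}
=\frac{rn}{\tau(k-r+1)(n-r+1)}\,\frac{g(n-r+1)}{g(n-r)}
\le\frac{Cn^2}{\tau(v-r+1)^2}.
\end{equation}

Put $\Lambda=n/\sqrt\tau$ and $\Delta=|k-n|+\Lambda+\sqrt h$, so that $\sqrt h\le\Delta=o(n)$. For a large constant $C_1$, the right side of \eqref{ratio} is at most $1/3$ when $v-r\ge C_1\Lambda$. Summing a geometric series gives $\mu_S\{v-r>\lceil C_1\Lambda\rceil\}\le1/2$. Since $w-r=|k-n|+v-r$, this proves \eqref{mu1} for some $C_0\ge16$.

The set in \eqref{mu2} is empty unless $|k-n|+\sqrt h<\Delta/16$, and in that case $\Lambda\ge\Delta/2$. Whenever $w-r+1\le\Delta/4$, we then have $r\ge n/2$, and the left side of \eqref{ratio} is at least $2$. So in this range $\mu_S(r)$ at least doubles with each unit increase of $w-r$. Hence $\mu_S\{w-r<\Delta/16\}\le2\cdot2^{-\Delta/8}$, which proves \eqref{mu2}.

Theorem~\ref{thm:mix} now applies to $M_S$. The quantity $\log(n/\Delta)$ differs by $O(1)$ from the $L$ of Theorem~\ref{thm:spike}. By \eqref{bounded}, $\max_S|T_S-\log M_S|=O_P(\sqrt n)=o_P(\sqrt{hL})$. This proves Theorem~\ref{thm:spike}. \qed

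\medskip
We finally verify the two further bounds stated in Section~\ref{sec:main}. If $\tau=O(1)$, the argument of Section~\ref{sec:bounded} applies to all $p$ rows and gives $\max_S|T_S|\le C\sqrt n$ w.h.p.

Suppose instead that $k/n\to\beta\ne1$. The proofs of \eqref{crude}, of \eqref{bounded} and of the formula for $M_S$ do not use $k/n\to1$. Each $E_r(S)$ is an average of products of at most $w\le Cn$ factors $\zeta_j$, all with $j>|k-n|\ge\kappa n$. By \eqref{crude} and convexity, $\E M_S^{\sqrt n}\le e^{Cn}$. A union bound and \eqref{bounded} give $\max_ST_S\le C\sqrt n$ w.h.p.

\section{Some lemmas}\label{sec:lem}

In this section, $\z,\z_1,\z_2,\dots$ are independent vectors in $\R^d$ whose coordinates are i.i.d.\ and satisfy Assumption B. Constants may depend on their law, but not on $d$. The first two lemmas are known.

\begin{lemma}[Hanson--Wright inequality; see \citealp{RV13}]\label{lem:hw}
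For a symmetric matrix $A$, $s\ge0$ and $|t|\le\kappa/\|A\|$,
$$\PP(|\z'A\z-\tr A|\ge s)\le2\exp\Big\{-\kappa\min\Big(\frac{s^2}{\tr A^2},\frac s{\|A\|}\Big)\Big\},\qquad
\E e^{t(\z'A\z-\tr A)}\le e^{Ct^2\tr A^2}.$$
\end{lemma}

\begin{lemma}\label{lem:conc}
(a) \citep{T95} If $\mathbf y$ has independent coordinates in $[-b,b]$ and $f$ is convex and $1$-Lipschitz, then for all real $u$ and $s\ge0$,
$$\PP(f(\mathbf y)\le u)\,\PP(f(\mathbf y)\ge u+s)\le e^{-s^2/(16b^2)}.$$
(b) (Maurey and Pisier; see \citealp{P86}.) If $F$ is a Lipschitz function of a standard Gaussian vector, then $\E e^{F-\E F}\le\E e^{\pi^2\|\nabla F\|^2/8}$. In particular, if $F$ is $\ell$-Lipschitz and $0\le b\ell^2\le\kappa$, then $\E e^{b(F-\E F)^2}\le e^{Cb\ell^2}$.
\end{lemma}

The next lemma says that once random constraints have removed most of a subspace, what remains is almost orthogonal to any prescribed subspace. Its exponent $mr$ is what permits the union bounds of Section~\ref{sec:p1}.

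\begin{lemma}\label{lem:avoid}
Let $\eps\in(0,1)$, $\eta=\eps^4/4$ and $m\ge1/\eta$. Let $U\subset\R^d$ be a deterministic subspace with $\dim U\le(1+\eta)m$, and let $\Pi$ be a deterministic projection of rank $r\ge1$. If $Q$ is the projection onto $U\cap\{\z_1,\dots,\z_m\}^\perp$, then
$$\PP\big(\tr(Q\Pi)\ge\eps r\big)\le8^me^{-\kappa_\eps mr}.$$
\end{lemma}

\begin{proof}
Let $Q_l$ be the projection onto $U\cap\{\z_1,\dots,\z_l\}^\perp$, let $d_l$ be its rank, and put $\phi_l=\tr(Q_l\Pi)$. The sequence $\phi_l$ is nonincreasing, and $\phi_l\le\min(r,d_l)$. Call step $l$ \emph{bad} if $\phi_{l-1}\ge\eps r$ and
$$\z_l'Q_{l-1}\Pi Q_{l-1}\z_l<\phi_{l-1}/2\quad\text{or}\quad\z_l'Q_{l-1}\z_l>2d_{l-1}.$$
The two matrices lie between $0$ and $I$ and have traces $\phi_{l-1}$ and $d_{l-1}$. By Lemma~\ref{lem:hw}, a step is bad with conditional probability at most $4e^{-\kappa\eps r}$. So at least $\eta m$ steps are bad with probability at most $8^me^{-\kappa\eps\eta mr}$.

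Suppose that fewer than $\eta m$ steps are bad and that $\phi_m\ge\eps r$. At every step that is not bad, $Q_{l-1}\z_l\ne0$. The rank then drops by one, and
$$\phi_l=\phi_{l-1}-\frac{\z_l'Q_{l-1}\Pi Q_{l-1}\z_l}{\z_l'Q_{l-1}\z_l}\le\phi_{l-1}\Big(1-\frac1{4d_{l-1}}\Big).$$
The ranks $d_{l-1}$ at these steps are at least $(1-\eta)m$ distinct positive integers, none larger than $(1+\eta)m$. The sum of their reciprocals is therefore at least $\log\{m/(2\eta m+1)\}\ge\log\{1/(3\eta)\}$. Hence $\phi_m\le r(3\eta)^{1/4}<\eps r$, a contradiction.
\end{proof}

The constants in Lemma~\ref{lem:hw} depend on the law of the entries. When the diagonal of $A$ is small, the Gaussian constant is recovered.

\begin{lemma}\label{lem:laplace}
Let $0\preceq A\preceq2I$ and $|t|\le\kappa$, and put $\mathcal E=|t|^3\tr A^2+t^2\tr(A\circ A)+|t|$. Then
$$\log\E e^{t(\z'A\z-\tr A)}\le t^2\tr A^2+C\mathcal E.$$
If $t\ge0$, the left side is also at least $t^2\tr A^2-C\mathcal E$.
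\end{lemma}

\begin{proof}
Set
$$\omega(s)=\frac{s^4}{1+s^2},\qquad\chi(s)=\frac{\E x^3}6\,\frac{s^3}{1+s^2}.$$
For all real $s$,
\begin{equation}\label{taylor}
\big|\log\E e^{sx}-s^2/2-\chi(s)\big|\le C\omega(s),\qquad|\E e^{\mathrm isx}|\le e^{-s^2/2+C\omega(s)}.
\end{equation}
Near zero this is Taylor's formula. Away from zero we have $\omega(s)\simeq s^2$, and it follows from $0\le\log\E e^{sx}\le Ks^2$ and $|\E e^{\mathrm isx}|\le1$.

We use the Hubbard--Stratonovich identity $e^{t\z'A\z}=\E_{\mathbf g}\exp(\sqrt{2t}\,\mathbf g'A^{1/2}\z)$, where $\mathbf g$ is standard Gaussian and the square root is imaginary if $t<0$. Integrate $\z$ coordinate by coordinate and apply \eqref{taylor}. The quadratic terms give the factor $e^{t\mathbf g'A\mathbf g}$, which we absorb into the Gaussian density. This yields
\begin{equation}\label{hs}
\E e^{\Xi-C\Omega}\le\det(I-2tA)^{1/2}\,\E e^{t\z'A\z}\le\E e^{\Xi+C\Omega}\qquad(t\ge0),
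\end{equation}
where
$$\Xi=\sum_i\chi(y_i),\qquad\Omega=\sum_i\omega(y_i),\qquad\mathbf y\sim N(0,\Gamma),\qquad\Gamma=2|t|A(I-2tA)^{-1}.$$
For $t<0$, the upper bound in \eqref{hs} holds without $\Xi$.

For small $|t|$ we have $\Gamma\preceq4|t|A$. Thus $\E\Omega\le3\sum_i\Gamma_{ii}^2\le Ct^2\tr(A\circ A)$. Also $\E\Xi=0$, because $\chi$ is odd. By Jensen's inequality, the left side of \eqref{hs} is at least $e^{-C\mathcal E}$.

For the right side, write $\mathbf y=\Gamma^{1/2}\mathbf g$. The function $\sqrt\omega$ is Lipschitz, so $\sqrt\Omega$ is a $C\sqrt{|t|}$-Lipschitz function of $\mathbf g$. We have $\Omega\le2\E\Omega+2(\sqrt\Omega-\E\sqrt\Omega)^2$. For each fixed $b>0$ and all small $|t|$, Lemma~\ref{lem:conc}(b) therefore gives
$$\log\E e^{b\Omega}\le2b\,\E\Omega+C_b|t|\le C_b\mathcal E.$$
Further, $\chi'(s)^2\le C\omega(s)$, so $\|\nabla_{\mathbf g}\Xi\|^2\le C|t|\Omega$. The same lemma gives $\E e^{2\Xi}\le\E e^{\Omega}$ for small $|t|$. By the Cauchy--Schwarz inequality, the right side of \eqref{hs} is at most $e^{C\mathcal E}$. The proof is finished by the expansion
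$$-\tfrac12\log\det(I-2tA)=t\tr A+t^2\tr A^2+O(|t|^3\tr A^2).$$
\end{proof}

The last lemma gives the gain in one round of the selection procedure.

\begin{lemma}\label{lem:round}
Consider any sequence of parameters with $a\to\infty$ and $a/j\to0$, and put $N=\lceil e^a\rceil$. Let $Q_1,\dots,Q_N$ be deterministic projections of rank $j$ with
$$\max_s\tr(Q_s\circ Q_s)=o(j),\qquad\max_{s\ne s'}\tr(Q_sQ_{s'})=o(j).$$
Then for every $b<1$, we have w.h.p.\ $\max_s\z'Q_s\z\ge j+2b\sqrt{aj}$.
\end{lemma}

\begin{proof}
Put $\xi_s=\xi_s(\z)=(\z'Q_s\z-j)/\sqrt{aj}$. Apply Lemma~\ref{lem:laplace} with $t=\lambda\sqrt{a/j}$ to $Q_s$ and to $Q_s+Q_{s'}$. For each fixed real $\lambda$, uniformly in $s\ne s'$,
\begin{equation}\label{mgf}
a^{-1}\log\E e^{\lambda a\xi_s}\le\lambda^2+o(1),\qquad a^{-1}\log\E e^{\lambda a(\xi_s+\xi_{s'})}\le2\lambda^2+o(1).
\end{equation}
The first relation is an equality when $\lambda\ge0$. Taking $\lambda=\pm3/2$ and a union bound gives
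\begin{equation}\label{three}
\max_s|\xi_s|\le3\quad\text{w.h.p.}
\end{equation}
This holds for every entry distribution that satisfies Assumption B.

Fix $0<b<b_1<1$. For $\lambda>0$, the equality in \eqref{mgf}, used at points near $\lambda$, shows that $\xi_s\to2\lambda$ in probability under the law tilted by $e^{\lambda a\xi_s}$. Undoing the tilt and letting $\lambda\downarrow b_1$ gives
$$\PP(\xi_s\ge2b_1)\ge e^{-(b_1^2+o(1))a}.$$
The second bound in \eqref{mgf}, with $\lambda=b_1$, gives
$$\PP(\xi_s\ge2b_1,\ \xi_{s'}\ge2b_1)\le e^{-(2b_1^2+o(1))a}.$$
The second moment inequality for $\#\{s:\xi_s\ge2b_1\}$ now yields
\begin{equation}\label{second}
\PP\big(\max_s\xi_s\ge2b_1\big)\ge e^{-o(a)}.
\end{equation}

Suppose first that $x$ is bounded. The function $\max_s\|Q_s\z\|$ is convex and $1$-Lipschitz, and
$$(j+2b_1\sqrt{aj})^{1/2}-(j+2b\sqrt{aj})^{1/2}\sim(b_1-b)\sqrt a.$$
By Lemma~\ref{lem:conc}(a) and \eqref{second}, $\PP(\max_s\xi_s\le2b)\le e^{-\kappa(b_1-b)^2a+o(a)}\to0$.

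In general, fix $\delta\in(0,1)$. Truncation and standardization give a bounded function $\tilde x$ of $x$ with mean zero, variance one and $\E(x-\tilde x)^2\le\delta^2$. Apply it to the coordinates of $\z$ to obtain $\tilde\z$, and set
$$\z^\pm=\tfrac12\big\{\delta^{-1/2}(\z-\tilde\z)\pm\delta^{1/2}(\z+\tilde\z)\big\}.$$
Each of $\z^+$ and $\z^-$ has i.i.d.\ centered sub-Gaussian coordinates. Since $\E(x-\tilde x)(x+\tilde x)=0$, the two have the same coordinate variance $\nu$, and $0<\nu\le2\delta$. By polarization,
$$\xi_s(\z)-\xi_s(\tilde\z)=\nu\big\{\xi_s(\z^+/\sqrt\nu)-\xi_s(\z^-/\sqrt\nu)\big\}.$$
By \eqref{three}, the right side is w.h.p.\ at most $12\delta$ in absolute value for all $s$. The bounded case applies to $\tilde\z$. Since $b<1$ and $\delta>0$ are arbitrary, the lemma follows.
\end{proof}

\end{document}
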